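# Joint identifiability of the dynamics and the observation function in scalar state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar diffusion observed through a function, when the drift, the diffusion coefficient, the initial distribution and the observation function are all unknown. The observation function is only assumed to be measurable and non-constant, so it may be the indicator of an arbitrary Borel set. For ergodic diffusions, we prove that the law of the observations at one fixed sampling step determines both the dynamics and the observation function, up to a change of the state coordinate. Without ergodicity, and for compactly supported initial distributions, the law on an arbitrarily short time window determines them up to a change of coordinate and a Doob transform of the dynamics. The Doob transform can occur only in transient models with a symmetry. Both results allow observation noise with an unknown, state-dependent distribution. The proofs convert temporal moments into linear relations between solutions of two wave equations, and show that these relations are rigid.

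## 1 Introduction

Let a real diffusion $(X_t)$ be observed through a function:

$$\text{State model:}\qquad dX_t=a(X_t)\,dt+b(X_t)\,dB_t,\qquad a,\ b\text{ unknown};\tag{1.1}$$

$$\text{Observation model:}\qquad Y_t=f(X_t),\qquad f\text{ unknown}.\tag{1.2}$$

The distribution of $X_0$ is also unknown, and no value of the state is ever observed. We ask how much of the model is determined by the law of $(Y_t)$.

An, Kevrekidis, Lu and Maggioni [1] studied this problem with a known state model and a non-invertible, possibly discontinuous $f$. They showed that first moments identify $f$ within the closure of a reproducing kernel Hilbert space. They found two obstructions to their moment method, stationarity and symmetry, and they proposed joint estimation of $f$ and the state model as an open direction.

Joint estimation has an unavoidable ambiguity: for a diffeomorphism $\Psi$, the pairs $(X,f)$ and $(\Psi(X),f\circ\Psi^{-1})$ give the same observations. We show that there is essentially no other, for *every* non-constant measurable $f$.

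- For ergodic diffusions, the law of $(Y_\Delta,Y_{2\Delta},\dots)$ determines $(a,b,f)$ up to a change of coordinate, for any $\Delta>0$ (Theorem 3.2). A moment estimator is consistent from a single trajectory (Corollary 3.4).
- For arbitrary diffusions with compactly supported initial distributions, the law of $Y$ on any window $(0,T]$ suffices. The only further ambiguity is a Doob transform of a transient model with a symmetry (Theorem 3.1), and it does occur.
- For a known ergodic state model, under a mild condition on the initial distribution, symmetry is the only obstruction. Stationarity is not one (Corollary 3.3).
- The two theorems remain valid under unknown, state-dependent observation noise, and they identify the noise as well (Section 2.3).

The identifiability of functions of Markov chains goes back to Blackwell and Koopmans [4]. Nonparametric results for finite hidden Markov models require distinct or linearly independent emission distributions [2, 7]. Results for continuous states require injective operators [11], or identify the law of a signal under additive noise [8]. Recent work on latent differential equations assumes an invertible observation map [15, 21]. None of these recovers a continuous state model from a binary observation. In fact, the finite-state analogue of our theorems is false, even for birth–death chains [13] (see Example 4.5).

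Two lines of work are closer to ours. In scenery reconstruction, the dynamics are known and $f$ is sought. Building on Matzinger and Lember [17], Gross [9] recovers an open subset of the circle with null boundary from its indicator along a Brownian path. In inverse spectral theory, the observation is known and the dynamics are sought. A diffusion can be recovered from the durations of its excursions from one point, by Krein's theory [14], or from exit times with additional information [3]. For smooth observations, quadratic variation also carries information on the hidden state [5]. To our knowledge, joint identifiability has not been established before for general non-invertible $f$.

Our proofs use two classical tools: the passage from the heat equation to the wave equation [12], and local Gelfand–Levitan uniqueness [16, 20]. The main new step is a rigidity statement (Proposition 3.7). It says that a single linear relation between point values, valid on all functions generated by the observations, forces the two models to coincide.

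Section 2 introduces a normal form, the generalized moments and the noise model. Section 3 states and proves the identifiability theorems. Section 4 gives examples and counterexamples, and Section 5 lists open questions. Appendix A collects the facts on wave operators that we need.

## 2 Joint estimation based on generalized moments

### 2.1 Normal form of the model

**Assumption 2.1.** The functions $a$, $b$, $b'$ are locally Lipschitz, $b>0$, $\int_0^{\pm\infty}dx/b(x)=\pm\infty$, and $X$ does not explode. The function $f$ is Borel, with values in a standard Borel space $\mathsf Y$.

Equalities between functions, and the words "constant" and "symmetric", are understood almost everywhere. We call a function continuous if it has a continuous version, and we then use that version.

In the coordinate $\int_0^x dy/b(y)$, the state model becomes

$$dX_t=\beta(X_t)\,dt+dB_t,\qquad X_0\sim\mu,$$

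with $\beta$ locally Lipschitz. We use this coordinate from now on. The changes of coordinate that remain are the *rigid motions* $R(x)=\pm x+c$.

**Definition 2.2.** Two models $(\beta_1,f_1)$ and $(\beta_2,f_2)$ are *equivalent* if $f_2=f_1\circ R$ and $\beta_2=R'\cdot(\beta_1\circ R)$ for some rigid motion $R$.

Define

$$h(x)=\exp\int_0^x\beta,\qquad q=\frac{h''}{h}=\beta'+\beta^2\in L^\infty_{\rm loc},\qquad H=-\partial_x^2+q .$$

Let $\tau$ be the exit time from a compact interval. By Girsanov's theorem, the law of $X$ started at $x$ and stopped at $t\wedge\tau$ has density

$$\frac{h(B_{t\wedge\tau})}{h(x)}\exp\Big(-\frac12\int_0^{t\wedge\tau}q(B_s)\,ds\Big)\tag{2.1}$$

with respect to Wiener measure. In particular, the law of $X_t$ is equivalent to Lebesgue measure for $t>0$.

The solutions of $y''=qy$ are $h(x)\big(c_1+c_2\int_0^xh^{-2}\big)$. The positive solutions $y$ give the *Doob transforms* of $X$, with drift $y'/y$. The process is recurrent exactly when $\int h^{-2}$ diverges at both ends. Therefore

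$$X\text{ recurrent}\ \Longrightarrow\ \text{every positive solution of }y''=qy\text{ is a multiple of }h.\tag{2.2}$$

We call $X$ *ergodic* if it is positive recurrent, that is, if $h\in L^2$. We then rescale $h$ so that $\pi=h^2dx$ is the invariant distribution. Multiplication by $h$ carries the transition semigroup on $L^2(\pi)$ to $e^{-tH/2}$ on $L^2(\mathbb R)$, for a non-negative self-adjoint realization of $H$.

### 2.2 Moments, loss functional and estimator

For bounded Borel functions $\phi_1,\dots,\phi_n$, consider the generalized moments

$$m(t_1,\dots,t_n)=\mathbb E\prod_{j=1}^n\phi_j(X_{t_1+\dots+t_j}).\tag{2.3}$$

They are observable when $\phi_j=g_j\circ f$. For a stationary process they equal

$$\big\langle h,\ \phi_1e^{-t_2H/2}\phi_2\cdots e^{-t_nH/2}\phi_nh\big\rangle .\tag{2.4}$$

The next lemma expresses the familiar absence of aliasing in reversible processes (cf. [10]).

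**Lemma 2.3.** Consider two ergodic diffusions, each with its own functions $\phi_1,\dots,\phi_n$. If their moments (2.3) agree for all $t_j\in\{\Delta,2\Delta,\dots\}$, then their moments (2.4) agree for all $t_j\ge0$.

*Proof.* The law of $X_t$ converges to $\pi$ in total variation. Letting $t_1\to\infty$ therefore gives agreement of (2.4) on the grid. For $t>0$, the function $\lambda^{t/\Delta}$ is a uniform limit on $[0,1]$ of polynomials without constant term. Applying these polynomials to $e^{-\Delta H/2}$ gives agreement for all $t_j>0$. Strong continuity gives it for $t_j\ge0$. ∎

These moments lead to a joint estimator. Fix $\Lambda\ge1$, and let $\Theta$ be the set of pairs $\theta=(\beta,f)$ such that:

- $\beta$ is $\Lambda$-Lipschitz, $|\beta(0)|\le\Lambda$, and $\beta(x)\operatorname{sgn}x\le-1/\Lambda$ for $|x|\ge\Lambda$;
- $f$ takes values in $[-1,1]$ and has variation at most $\Lambda$ on each unit interval.

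These models are ergodic, and $\Theta$ is compact in $C_{\rm loc}\times L^1_{\rm loc}$. Enumerate the monomials in finitely many consecutive observations as $\xi_1,\xi_2,\dots$. Let $m_k(\theta)$ be the stationary mean of $\xi_k$. Let $\widehat m_k$ be its time average along $Y_\Delta,\dots,Y_{N\Delta}$, set to zero if the record is too short. The estimator is

$$\widehat\theta_N\in\operatorname*{arg\,min}_{\theta\in\Theta}\mathcal E^N(\theta),\qquad \mathcal E^N(\theta)=\sum_{k\ge1}2^{-k}\,|m_k(\theta)-\widehat m_k|^2 .\tag{2.5}$$

### 2.3 Unknown noise in the observations

Suppose that, given $X$, the observations at distinct times are independent, with $Y_t\sim Q(X_t,\cdot)$ for an unknown kernel $Q$. Put $f(x)=Q(x,\cdot)$. This is a Borel function with values in the standard Borel space of probability measures on $\mathsf Y$.

**Lemma 2.4.** If two noisy observation processes have the same finite-dimensional distributions on $(0,T]$, then so do the two processes $f(X_t)$. If the models are ergodic and the sequences $(Y_{k\Delta})_{k\ge1}$ have the same law, then the stationary versions of $f(X_t)$ have the same finite-dimensional distributions.

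*Proof.* For $t_j>0$, the moment $\mathbb E\prod_jg_j(Y_{t_1+\dots+t_j})$ equals (2.3) with $\phi_j=Qg_j$. By (2.1), the laws of $X_t$ are uniformly absolutely continuous for $t$ in compact subsets of $(0,\infty)$. By Lusin's theorem, $t\mapsto\phi_j(X_t)$ is then continuous in probability on $(0,\infty)$.

Thus the moments also agree when some of $t_2,\dots,t_n$ vanish. In the sampled case, Lemma 2.3 gives the same conclusion for the stationary versions. So all joint moments of the bounded variables $Qg(X_t)$ agree. The maps $P\mapsto\int g\,dP$ generate the Borel $\sigma$-field of the space of probability measures, which proves the claim. ∎

Theorems 3.1 and 3.2 below therefore apply with $Q$ in place of $f$, provided that $Q(x,\cdot)$ is not constant in $x$. For centered additive noise, they identify both the regression function and the noise distribution.

## 3 Identifiability

Consider two models $(\beta_i,f_i)$, $i=1,2$, satisfying Assumption 2.1. Denote their initial distributions by $\mu_i$ and their observation processes by $Y^i$.

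**Theorem 3.1 (Short time windows).** Suppose that $f_1$ is not constant and that $\mu_1,\mu_2$ have compact support. If $Y^1$ and $Y^2$ have the same finite-dimensional distributions on some interval $(0,T]$, then there is a rigid motion $R$ with

$$f_2=f_1\circ R,\qquad q_2=q_1\circ R .\tag{3.1}$$

In other words, the models are equivalent up to a Doob transform. They are equivalent in each of the following cases:

(a) one of the two diffusions is recurrent;

(b) no rigid motion other than the identity preserves both $f_1$ and $q_1$.

**Theorem 3.2 (Fixed sampling step).** Suppose that $f_1$ is not constant and that both diffusions are ergodic, with arbitrary initial distributions. If $(Y^1_{k\Delta})_{k\ge1}$ and $(Y^2_{k\Delta})_{k\ge1}$ have the same law for some $\Delta>0$, then the models are equivalent.

Conversely, equivalent ergodic models have the same stationary observation law. That law is therefore a complete invariant of the model.

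**Corollary 3.3 (Known state model).** Let $X$ be ergodic, and suppose that for every $t>0$ the density of $X_t$ with respect to $\pi$ lies in $L^2(\pi)$. Let $f$ and $g$ be Borel. Then $f(X)$ and $g(X)$ have the same law, on $(0,T]$ or on $\{\Delta,2\Delta,\dots\}$, if and only if $g=f\circ R$ for a rigid motion $R$ such that $R(X)$ and $X$ have the same law.

**Corollary 3.4 (Consistency).** Suppose that the data come from a model $\theta_*\in\Theta$ with non-constant observation function. Then, almost surely, every limit point of the estimators (2.5) is equivalent to $\theta_*$.

Sections 3.1 and 3.2 contain the argument common to both theorems. Sections 3.3 and 3.4 verify its hypothesis in the two settings.

### 3.1 The algebra generated by the observations

Let $\Omega=\mathbb R_1\sqcup\mathbb R_2$ be the disjoint union of the two state spaces, placed at infinite distance from each other. We regard $f$, $q$ and $h$ as functions on $\Omega$. A *sheet* is an isometry $\gamma(t)=x\pm t$ from $\mathbb R$ onto one of the two lines.

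In both theorems, $Y^1_t$ and $Y^2_t$ have the same non-degenerate law for some $t>0$. We may therefore fix a set $A=f^{-1}(\mathsf B)$ that is neither null nor conull on either line. Let $\partial A$ be the set of points all of whose neighborhoods meet both $A$ and $A^c$ in positive measure. It is closed and meets both lines, and it may have positive measure. We repeatedly use the following observation:

$$\text{if }d\text{ and }\mathbf 1_Ad\text{ are both continuous near }x\in\partial A,\text{ then }d(x)=0.\tag{3.2}$$

For $v\in L^2_{\rm loc}(\Omega)$, let $C(t)v$ solve the wave equation $\partial_t^2y=-Hy$ with initial data $(v,0)$. By Appendix A.1,

$$C(t)v(x)=C_0(t)v(x)+r_v(t,x),\qquad C_0(t)v(x)=\tfrac12[v(x+t)+v(x-t)],\tag{3.3}$$

where $r_v$ is jointly continuous and

$$|r_v(t,x)|\le c\,|t|\int_{x-|t|}^{x+|t|}|v|\tag{3.4}$$

with $c$ locally uniform in $(t,x)$. Let $\mathcal W$ be the space of even real test functions on $\mathbb R$, and put $C_w=\int w(t)C(t)\,dt$ for $w\in\mathcal W$. Since $HC_wv=-C_{w''}v$, we have $C_wv\in W^{2,2}_{\rm loc}\subset C^1$.

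An operator has *reach* at most $\rho$ if its output on any interval depends only on its input within distance $\rho$ of that interval. Thus $C(t)$ has reach at most $|t|$. Let $\mathcal B$ be the set of functions $g\circ f$ with $g$ bounded and Borel. Let $\mathcal A$ be the smallest algebra of operators on $L^2_{\rm loc}(\Omega)$ that

- contains every $C(t)$ and the multiplication by every $\phi\in\mathcal B$;
- is closed under strong limits of sequences with uniformly bounded reach.

Taking Riemann sums shows that $\mathcal A$ contains $C_w$ and the similar integrals used below.

Finally, let $\mathcal U$ be the unital algebra of smooth functions generated by the convolutions $w*\phi$, with $w\in\mathcal W$ and $\phi\in\mathcal B$. We write $\mathcal FL^1_{\rm loc}$ for the functions that locally have an integrable Fourier transform, so that $W^{1,2}_{\rm loc}\subset\mathcal FL^1_{\rm loc}\subset C$. The first lemma says that $\mathcal A$ contains $\mathcal U$ up to smoothing operators.

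**Lemma 3.5.** For every $u\in\mathcal U$ there is an operator $u+L\in\mathcal A$ such that $L$ is continuous from $L^1_{\rm loc}$ to $L^\infty_{\rm loc}$ and from $L^2_{\rm loc}$ to $\mathcal FL^1_{\rm loc}$.

*Proof.* The property is stable under linear combinations and products, so we may take $u=w*\phi$. Consider $M=2\int w(t)\,C(t)\phi\, C(t)\,dt\in\mathcal A$. By (3.3) and evenness in $t$, we have $M=u+L_0+L_1+L_2$, where

$$L_0v(x)=\int w(t)\,\phi(x+t)\,v(x+2t)\,dt,$$

$$L_1v(x)=2\int w(t)\,r_{\phi C(t)v}(t,x)\,dt,\qquad L_2v(x)=2\int w(y-x)\,\phi(y)\,r_v(y-x,y)\,dy .$$

All three map $L^1_{\rm loc}$ to $L^\infty_{\rm loc}$, by (3.4) and the boundedness of $C(t)$ on $L^1_{\rm loc}$. The $L^2$ bounds on $\partial_xr_v$ and $\partial_tr_v$ in Appendix A.1 show that $L_1$ and $L_2$ map $L^2_{\rm loc}$ to $W^{1,2}_{\rm loc}$.

To estimate $L_0v$ on a compact set, we may cut off $\phi$ and $v$ outside a larger one. Then

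$$L_0v(x)=\frac1{4\pi^2}\iint\widehat\phi(\xi)\,\widehat v(\eta)\,\widehat w(\xi+2\eta)\,e^{i(\xi+\eta)x}\,d\xi\,d\eta .$$

By the Cauchy–Schwarz inequality, the integrand has $L^1$ norm at most $\|\widehat w\|_1\|\widehat\phi\|_2\|\widehat v\|_2$. ∎

Write $x\approx y$ if $u(x)=u(y)$ for all $u\in\mathcal U$.

**Lemma 3.6.** (a) Every class of $\approx$ is locally finite.

(b) If two sheets satisfy $f\circ\gamma\ne f\circ\tilde\gamma$, then $\{t:\gamma(t)\approx\tilde\gamma(t)\}$ is locally finite.

*Proof.* (a) Suppose a class accumulates at $x$. Then the first two derivatives of $w*\mathbf 1_A$ vanish at $x$ for every $w\in\mathcal W$. The functions $w'$ and $w''$ span all test functions with zero integral. So $\mathbf 1_A$ is constant on the line containing $x$, a contradiction.

(b) Suppose the set accumulates at $t_0$, and put $g=\phi\circ\gamma-\phi\circ\tilde\gamma$ with $\phi\in\mathcal B$. Since $w$ is even, $(w*\phi)\circ\gamma=w*(\phi\circ\gamma)$. Hence $w*g$ and $w'*g$ vanish at $t_0$. The functions $w$ and $w'$ span all test functions, so $g=0$. Countably many bounded Borel functions separate the points of $\mathsf Y$, so $f\circ\gamma=f\circ\tilde\gamma$. ∎

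### 3.2 Rigidity of point relations

Let $V\subset L^2_{\rm loc}(\Omega)$ be a linear space invariant under $\mathcal A$. Let $V^\infty\subset V$ be the span of the functions $C_wv$, with $w\in\mathcal W$ and $v\in V$. It is invariant under $H$ and under every $C(t)$.

A *point relation* for $V$ is an identity

$$\sum_{x\in S}c_x\,v(x)=0\qquad\text{for all }v\in V^\infty .\tag{3.5}$$

Here $S\subset\Omega$ is locally finite, and we require that for each $v\in V$ and $\rho>0$, only finitely many points of $S$ lie within distance $\rho$ of $\operatorname{supp}v$. This makes all sums below locally finite.

Let $\Sigma$ be the set of sheets with $\gamma(0)\in S$, and put $c_\gamma=c_{\gamma(0)}$. An *$f$-class* is a maximal subset of $\Sigma$ on which $f\circ\gamma$ is the same function. An *$(f,q)$-class* is a maximal subset on which the pair $(f\circ\gamma,q\circ\gamma)$ is the same.

**Proposition 3.7.** If (3.5) holds, then for every $(f,q)$-class $\Gamma'$,

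$$\sum_{\gamma\in\Gamma'}c_\gamma\,v\circ\gamma=0\qquad\text{for all }v\in V .$$

We first prove a weaker statement for $f$-classes. For an $f$-class $\Gamma$, the non-empty closed set $\partial_\Gamma=\gamma^{-1}(\partial A)$ does not depend on $\gamma\in\Gamma$.

**Lemma 3.8.** If (3.5) holds, then for every $f$-class $\Gamma$ and every $v\in V$, the function $d^\Gamma_v=\sum_{\gamma\in\Gamma}c_\gamma\,v\circ\gamma$ is continuous and vanishes on $\partial_\Gamma$.

*Proof.* Apply (3.5) to $C_wv$ for all $w\in\mathcal W$. By (3.3), for almost every $t$,

$$\sum_{\gamma\in\Sigma}c_\gamma\,v(\gamma(t))=-2\sum_{x\in S}c_x\,r_v(t,x).$$

So the left side is continuous. Replace $v$ by $(u+L)v$, as in Lemma 3.5. The function $Lv$ is continuous, and $u_\Gamma=u\circ\gamma$ depends only on the $f$-class $\Gamma$ of $\gamma$. Hence

$$\sum_\Gamma u_\Gamma\,d^\Gamma_v\quad\text{is continuous for all }u\in\mathcal U,\ v\in V.\tag{3.6}$$

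Let $\mathcal Z$ be the set of $t$ for which $\gamma(t)\approx\tilde\gamma(t)$ for two sheets in different $f$-classes. It is countable by Lemma 3.6(b). Fix $v$ and $t_0\notin\mathcal Z$. Only finitely many classes $\Gamma_1,\dots,\Gamma_k$ contribute to (3.6) near $t_0$. Choose $u^1,\dots,u^k\in\mathcal U$ with $u^i_{\Gamma_j}(t_0)=\delta_{ij}$. The matrix $(u^i_{\Gamma_j}(t))$ is invertible near $t_0$, so every $d^\Gamma_v$ is continuous near $t_0$.

For an arbitrary $t_0$, choose $s$ with $t_0-s\notin\mathcal Z$ and $t_0-2s\notin\mathcal Z$. By (3.3),

$$d^\Gamma_v(t)=2\,d^\Gamma_{C(s)v}(t-s)-d^\Gamma_v(t-2s)+\text{a continuous function}.$$

So $d^\Gamma_v$ is continuous near $t_0$, and hence everywhere.

Finally, $\mathbf 1_Av\in V$ and $d^\Gamma_{\mathbf 1_Av}=(\mathbf 1_A\circ\gamma)\,d^\Gamma_v$. By (3.2), $d^\Gamma_v$ vanishes on $\partial_\Gamma$. ∎

*Proof of Proposition 3.7.* Let $\Gamma$ be the $f$-class containing $\Gamma'$. For $v\in V$, write $\mathbf v(t)=(v(\gamma(t)))_{\gamma\in\Gamma}$. On a bounded interval, only finitely many components of $\mathbf v$ are non-zero.

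We call the components of $\mathbb R\setminus\partial_\Gamma$ *gaps*; the function $\mathbf 1_A\circ\gamma$ is constant on each of them. We call $t\in\partial_\Gamma$ *asymmetric* if $f\circ\gamma$ is not symmetric about $t$. Every endpoint of a gap is asymmetric. Moreover, a non-constant function has only countably many centers of symmetry, because its periods form a discrete group. Hence asymmetric points exist.

*Step 1: the space of boundary values.* For an asymmetric $t_0$, let $E(t_0)=\{\mathbf v(t_0):v\in V^\infty\}$. Let $(e_\gamma)_{\gamma\in\Gamma}$ be any sequence that annihilates $E(t_0)$. The points $\gamma(t_0)$ are distinct, by asymmetry, and $\sum e_\gamma v(\gamma(t_0))=0$ is a new point relation.

Its sheets are the maps $\gamma(t_0\pm\cdot)$. Again by asymmetry, those with the plus sign form an $f$-class. By Lemma 3.8, $(e_\gamma)$ annihilates $\mathbf v(t)$ for all continuous $v\in V$ and all $t\in\partial_\Gamma$. A linear space of finitely supported sequences is the common kernel of the sequences that annihilate it. Therefore $E=E(t_0)$ is independent of the asymmetric point $t_0$, and

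$$\mathbf v(t)\in E\qquad\text{for all continuous }v\in V\text{ and all }t\in\partial_\Gamma .\tag{3.7}$$

By Lemma 3.8, $(c_\gamma)_{\gamma\in\Gamma}$ annihilates $E$. We call a sequence a *multiplier* if componentwise multiplication by it preserves $E$. The multipliers form a unital algebra. We now construct enough of them to recover $q$.

*Step 2: the potential on $\partial_\Gamma$.* Let $t_0$ be asymmetric, a density point of $\partial_\Gamma$, and a Lebesgue point of every $q\circ\gamma$. Almost every point of $\partial_\Gamma$ has these properties. Let $v\in V^\infty$.

By (3.7), on the part of $\partial_\Gamma$ near $t_0$, the vectors associated with $v$ and $Hv$ lie in a finite-dimensional subspace $E_0\subset E$. If a $W^{2,2}$ function vanishes on a set, its second derivative vanishes almost everywhere on that set. So $\mathbf v''\in E_0$ almost everywhere on this part of $\partial_\Gamma$. The same then holds for the vector associated with $qv=Hv+v''$.

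Average over $\partial_\Gamma\cap(t_0-\varepsilon,t_0+\varepsilon)$ and let $\varepsilon\to0$. We find that $(q(\gamma(t_0)))_{\gamma\in\Gamma}$ is a multiplier.

*Step 3: the potential in the gaps.* Fix a gap and one of its endpoints. After a rigid change of the parameter $t$, the endpoint is $0$ and the gap lies to its right. Exchanging $A$ and $A^c$ if necessary, we may assume that $\mathbf 1_A\circ\gamma=1$ on the gap. Fix a finite $\ell$ such that the gap contains $(0,\ell)$.

Let $G$ be the largest open set on which $\mathbf 1_A=1$ almost everywhere. Let $C^D_w$ be the analogue of $C_w$ with Dirichlet conditions on the components of $G$, extended by zero. By Lemma A.1, $C^D_w\in\mathcal A$. For $v\in V^\infty$ and $w\in\mathcal W$ supported in $(-\ell,\ell)$, put

$$z=-C^D_{w''}v-C^D_wHv\in V .$$

This function is continuous, vanishes outside $G$, and is $C^1$ up to the endpoints of each component of $G$.

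Since $0\in\partial_\Gamma$, there are $t_k\downarrow0$ with $\gamma(-t_k)\notin G$ for all $\gamma\in\Gamma$. By (3.3) and (3.4),

$$(C(t_k)z)(\gamma(0))=\tfrac12z(\gamma(t_k))+O(t_k^2).$$

The left sides form a vector in $E$, by (3.7). These vectors have a common finite support. Dividing by $t_k$ and passing to the limit gives $\mathbf z'(0+)\in E$.

We now compute this derivative on a sheet $\gamma$. By finite speed of propagation, we may replace the gap by $(0,\ell)$ and cut off $g=v\circ\gamma$ near $\ell$. Let $(\lambda_k,\psi_k)$ be the normalized Dirichlet eigenpairs of $-\partial^2+q\circ\gamma$ on $(0,\ell)$, and put $F_w(\lambda)=\int w(t)\cos(t\sqrt\lambda)\,dt$. Green's formula gives

$$\lambda_k\langle g,\psi_k\rangle-\langle Hg,\psi_k\rangle=g(0)\,\psi_k'(0).$$

Since $F_{w''}=-\lambda F_w$, it follows that

$$(z\circ\gamma)'(0+)=\varrho_\gamma(w)\,v(\gamma(0)),\qquad \varrho_\gamma(w)=\sum_kF_w(\lambda_k)\,\psi_k'(0)^2 .\tag{3.8}$$

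Thus $(\varrho_\gamma(w))_{\gamma\in\Gamma}$ is a multiplier. By Lemma A.2, these numbers determine $q\circ\gamma$ on $(0,\ell/2)$. Using both endpoints of a bounded gap, or all $\ell$ in an unbounded gap, we recover $q\circ\gamma$ on the whole gap.

*Step 4: conclusion.* The multipliers of Steps 2 and 3 are constant on $(f,q)$-classes and separate them. So, on the finite support of any element of $E$, some polynomial in these multipliers equals $\mathbf 1_{\Gamma'}$. Hence $\mathbf 1_{\Gamma'}$ is a multiplier, and

$$d_v:=\sum_{\gamma\in\Gamma'}c_\gamma\,v\circ\gamma\quad\text{vanishes on }\partial_\Gamma\text{ for all }v\in V^\infty .$$

The sheets of $\Gamma'$ carry the same $q$ and the same $A$, which we transfer to $\mathbb R$. Then $d_{C(s)v}=C(s)d_v$ and $d_{\mathbf 1_Av}=\mathbf 1_Ad_v$.

Fix $t_0\in\partial_\Gamma$ and $v\in V^\infty$. We claim that $d_v'(t_0)=0$. This is clear if $t_0$ is not isolated in $\partial_\Gamma$. If it is isolated, then $A$ occupies exactly one side of $t_0$ locally. Since $C_w\mathbf 1_Av\in V^\infty$, we have $C_w(\mathbf 1_Ad_v)(t_0)=0$ for all $w$. By (3.3) and (3.4), $d_v(t_0\pm s)=O(s^2)$ on that side, which proves the claim.

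Apply this to $C(s)v$ for all $s$. The function $y(s,t)=C(s)d_v(t)$ solves $\partial_t^2y-\partial_s^2y=q(t)y$ with zero Cauchy data on the line $t=t_0$. D'Alembert's formula with $t$ as the evolution variable, together with Gronwall's inequality, gives $y=0$. Thus $d_v=0$ for $v\in V^\infty$. Every $v\in V$ is a limit of functions $C_wv$ with $w$ concentrating at $0$, so $d_v=0$ for all $v\in V$. ∎

### 3.3 Identifiability from a short time window

Assume the hypotheses of Theorem 3.1. Let $\nu$ be the signed measure on $\Omega$ equal to $\mu_1/h$ on $\mathbb R_1$ and to $-\mu_2/h$ on $\mathbb R_2$. Let $V$ be the closed span in $L^2_{\rm loc}(\Omega)$ of the functions

$$\phi_1C(s_2)\phi_2\cdots C(s_n)\phi_nh,\qquad \phi_j\in\mathcal B,\ s_j\in\mathbb R .\tag{3.9}$$

The space $V$ contains $h$ and is invariant under $\mathcal A$. We need a point relation for it.

**Lemma 3.9.** Every continuous $v\in V$ satisfies $\int v\,d\nu=0$.

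*Proof.* By (3.3), the formula $\Phi_v(s_1)=\int C(s_1)v\,d\nu$ defines a continuous map $v\mapsto\Phi_v$ from $L^2_{\rm loc}(\Omega)$ to $L^2_{\rm loc}(\mathbb R)$. Write $\Phi(s_1,\dots,s_n)$ for its value on the function (3.9). Then $\Phi$ is even in each variable. We show that it vanishes.

Fix $\rho>0$. Let $K$ consist of one compact interval in each line and contain the $\rho$-neighborhood of $\operatorname{supp}\nu$. Define $H_K$, $C_K$ and $\Phi_K$ by replacing $q$ and $h$ with $q\mathbf 1_K$ and $h\mathbf 1_K$. Then $\Phi_K$ grows at most exponentially, and $\Phi_K=\Phi$ where $\sum|s_j|<\rho$.

Let $p_t$ be the centered Gaussian density with variance $t$. Since $e^{-tH_K/2}=\int p_t(s)C_K(s)\,ds$, we have

$$\int\Phi_K(s)\prod_jp_{t_j}(s_j)\,ds=\int e^{-t_1H_K/2}\phi_1\cdots e^{-t_nH_K/2}\phi_n(h\mathbf 1_K)\,d\nu .$$

By the Feynman–Kac formula and (2.1), the right side is the difference of the moments (2.3) of the two models, up to the contribution of paths that leave $K$ before time $\sum t_j$. For small $\sum t_j$ the difference of moments is zero. The exiting paths contribute $O\big(e^{-\rho^2/(2\sum t_j)}\big)$, by the reflection principle and (2.1).

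Take $t_j=1/(2\kappa\alpha_j)$ with $\alpha\in(1,2)^n$. We obtain

$$\int\Phi_K(s)\,e^{-\kappa\sum\alpha_js_j^2}\,ds=O(e^{-\kappa\rho^2/n})\qquad(\kappa\to\infty).$$

A function on $(0,\infty)$ whose Laplace transform is $O(e^{-\kappa y_0})$ as $\kappa\to+\infty$ vanishes almost everywhere on $(0,y_0)$ [20, Appendix 2]. Therefore

$$\int\Phi(s)\,\psi\Big(\sum\alpha_js_j^2\Big)\,ds=0$$

for every smooth $\psi$ that vanishes on a neighborhood of $[\rho^2/n,\infty)$.

Each such $\psi$ is a derivative, of any prescribed order, of another such function. Differentiating in $\alpha$ thus shows that the compactly supported function $\Phi(s)\psi(\sum\alpha_js_j^2)$ is orthogonal to all polynomials in $s_1^2,\dots,s_n^2$. By evenness it vanishes. Since $\rho$ is arbitrary, $\Phi=0$ almost everywhere.

By continuity, $\Phi_v=0$ for every function (3.9), and then for every $v\in V$. If $v$ is continuous, then so is $\Phi_v$, and $\Phi_v(0)=\int v\,d\nu$. ∎

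The next lemma concentrates this relation on finitely many points. We apply $u+L$ between two crossings of $\partial A$ in a short time. The function produced by the first crossing is small in $L^1$, so the error $L$ disappears in the limit.

**Lemma 3.10.** The space $V$ has a point relation in which $S$ is finite and non-empty, $c_x>0$ on $\mathbb R_1$, and $c_x<0$ on $\mathbb R_2$.

*Proof.* *Step 1: spreading the initial distribution.* Put $J=\int_0^\varepsilon(\varepsilon-s)C(s)\,ds\in\mathcal A$. It maps $L^2_{\rm loc}$ to continuous functions. By (3.3) and (3.4), its kernel is $(\frac12+O(\varepsilon^2))(\varepsilon-|x-y|)_+$, locally uniformly.

Fix $D>\operatorname{dist}(\operatorname{supp}\mu_1,\partial A)$ and take $\varepsilon=D/k$ with $k$ large. Lemma 3.9 gives

$$\int n\,v\,dx:=\int J^kv\,d\nu=0\qquad\text{for all }v\in V.\tag{3.10}$$

The function $n$ is bounded and compactly supported. It is non-negative on $\mathbb R_1$ and non-positive on $\mathbb R_2$. It is bounded below by a positive constant on an open interval $I$ that meets $\partial A$.

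*Step 2: two crossings.* Define the functions

$$\eta_t=\mathbf 1_A\,C_0(t)\mathbf 1_{A^c},\qquad \tilde\eta_t=\mathbf 1_{A^c}\,C_0(t)\mathbf 1_A,\qquad \zeta_t=\mathbf 1_A\,C_0(t)\tilde\eta_t .$$

If $x\in A$ and $x\pm t\in A^c$, then $\tilde\eta_t(x\pm t)\ge\frac12$. Hence $\frac12\eta_t\le\zeta_t\le\eta_t$.

Choose $\psi\in C_c^\infty(I)$ with $|\psi|\le1$ and $\int\mathbf 1_A\psi'\ne0$. For small $t>0$,

$$2\int_I\eta_t\ \ge\ \Big|\int\psi(x)\,[\mathbf 1_A(x+t)-\mathbf 1_A(x)]\,dx\Big|\ \ge\ ct .$$

Consequently $\omega_t:=\int|n|\zeta_t\ge c't$, with $c'>0$.

Let $v\in V$ be continuous, and let $u+L$ be as in Lemma 3.5. The following estimates hold in $L^\infty_{\rm loc}$ as $t\downarrow0$. First,

$$y_t:=\mathbf 1_{A^c}C(t)\mathbf 1_Av=\tilde\eta_t\,v+o(1).$$

By continuity of translations, $\tilde\eta_t\to0$ in $L^1_{\rm loc}$. Thus $Ly_t=o(1)$, and

$$\mathbf 1_{A^c}(u+L)y_t=\tilde\eta_t\,uv+\mathbf 1_{A^c}\,o(1).$$

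Using (3.3) and (3.4) again, we get

$$\mathbf 1_AC(t)\mathbf 1_{A^c}(u+L)y_t=\zeta_t\,uv+\eta_t\,o(1)+O(t^2).$$

The left side lies in $V$. Insert it in (3.10) and divide by $\omega_t$. Both error terms tend to zero.

Let $\sigma$ be a weak limit point of the measures $\omega_t^{-1}n\zeta_t\,dx$. They have a common compact support and a fixed sign on each line. So $\sigma$ has the same signs and total variation one, and

$$\int uv\,d\sigma=0\qquad\text{for all }u\in\mathcal U\text{ and all continuous }v\in V.\tag{3.11}$$

*Step 3: localization.* Fix $x_*\in\operatorname{supp}\sigma$. The set $S=\{x\in\operatorname{supp}\sigma:x\approx x_*\}$ is finite, by Lemma 3.6(a). Let $(u_j)$ be dense in $\mathcal U$ for the uniform norm on $\operatorname{supp}\sigma$. For sufficiently small $\varepsilon_j>0$, the function

$$u_*=1-\sum_j\varepsilon_j\,(u_j-u_j(x_*))^2$$

lies in the uniform closure of $\mathcal U$ on $\operatorname{supp}\sigma$, takes values in $[0,1]$ there, and equals $1$ exactly on $S$.

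By (3.11), the measures $u_*^k\sigma/\int u_*^k\,d|\sigma|$ annihilate the continuous elements of $V$. Any limit point as $k\to\infty$ is supported on $S$, with the same signs and total variation one. Discarding the points of zero mass gives the relation. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.7 to the relation of Lemma 3.10, with $v=h$. For any $(f,q)$-class $\Gamma'$,

$$\sum_{\gamma\in\Gamma'}c_\gamma\,h\circ\gamma=0 .\tag{3.12}$$

Since $h>0$, both signs occur among the coefficients. So $\Gamma'$ contains a sheet $\gamma_1$ of $\mathbb R_1$ and a sheet $\gamma_2$ of $\mathbb R_2$. Then $R=\gamma_1\circ\gamma_2^{-1}$ satisfies (3.1).

The functions $h_2$ and $h_1\circ R$ are positive solutions of $y''=q_2y$. In case (a) they are proportional by (2.2). In case (b) we have $\Gamma'=\{\gamma_1,\gamma_2\}$, since two sheets of one line would yield a symmetry, and they are proportional by (3.12). Taking logarithmic derivatives gives $\beta_2=R'\cdot(\beta_1\circ R)$. ∎

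### 3.4 Identifiability from sampled ergodic observations

Now let both diffusions be ergodic, and keep the set $A$ of Section 3.1. Here the point relation comes from an operator that intertwines the two models.

**Proposition 3.11.** Let $U:L^2(\mathbb R_1)\to L^2(\mathbb R_2)$ be bounded. Suppose that $Ue^{-tH_1}=e^{-tH_2}U$ for all $t>0$, and that $U\phi=\phi U$ for all $\phi\in\mathcal B$. Then there are constants $c_R$ such that

$$U\varphi=\sum_Rc_R\,\varphi\circ R$$

for all compactly supported $\varphi\in L^2$, where $R$ ranges over the rigid motions satisfying (3.1).

*Proof.* The operator $U$ intertwines $H_1$ with $H_2$, and likewise their bounded Borel functions. In particular it commutes with $C(t)=\cos(t\sqrt H)$. So

$$V=\{(\varphi,U\varphi):\varphi\in L^2(\mathbb R_1)\text{ compactly supported}\}$$

is invariant under $\mathcal A$.

*Step 1: a local bound.* Fix $\chi\in C_c^\infty(\mathbb R_1)$, and put $y_k=U(\chi e^{ikx})$ for $k\in\mathbb R$. Then

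$$\|y_k\|_2\le c,\qquad \|(H_2-k^2)y_k\|_2\le c(1+|k|).$$

On a bounded interval $I'$, this gives $\|y_k''+k^2y_k\|_{L^2(I')}\le c(1+|k|)$. For $|k|\ge1$, variation of constants yields $y_k=a_ke^{ikx}+b_ke^{-ikx}+O(1)$ on $I'$, and the $L^2$ bound forces $a_k,b_k=O(1)$. For $|k|\le1$, $y_k$ is bounded in $W^{2,2}(I')$. Thus $\sup_k\|y_k\|_{L^\infty(I')}<\infty$.

By Fourier inversion, if $\widehat\varphi\in L^1$ and $\varphi$ is supported in a fixed compact set, then $U\varphi$ is continuous and

$$\|U\varphi\|_{L^\infty(I')}\le c\,\|\widehat\varphi\|_1 .\tag{3.13}$$

*Step 2: a point relation.* Choose $x_0\in\partial A\cap\mathbb R_2$ that is not a center of symmetry of $f_2$. Such points exist, as shown in the proof of Proposition 3.7. We claim that the distribution $\varphi\mapsto U\varphi(x_0)$ is supported on $S_1=\{x\in\mathbb R_1:x\approx x_0\}$.

Let $x\in\mathbb R_1\setminus S_1$, and choose $u\in\mathcal U$ with $u(x)=0$ and $u(x_0)=1$. Take bounded open intervals $I\ni x$ and $I'\ni x_0$ with $|u|\le\frac14$ on $I$ and $u\ge\frac12$ on $I'$. Since $U$ commutes with the operator $u+L$ of Lemma 3.5,

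$$u\,U\varphi=U(u\varphi)+D\varphi,\qquad D=UL-LU .$$

By Lemma 3.5 and (3.13), $D$ is bounded from $L^2(I)$ to $C(\overline{I'})$. Iterating the identity gives, on $I'$,

$$U\varphi=\sum_{j\ge0}u^{-j-1}D(u^j\varphi),\qquad \varphi\in L^2(I).$$

Indeed, the remainder $u^{-j}U(u^j\varphi)$ is $O(2^{-j})$ in $L^2(I')$. The series converges uniformly, so $U\varphi$ is continuous on $I'$ for every $\varphi\in L^2(I)$. The same holds for $\mathbf 1_AU\varphi=U(\mathbf 1_A\varphi)$. By (3.2), $U\varphi(x_0)=0$, which proves the claim.

The set $S_1$ is locally finite by Lemma 3.6(a). The boundedness of $y_k(x_0)$ excludes derivatives of Dirac masses. Hence

$$U\varphi(x_0)=\sum_{x\in S_1}c_x\,\varphi(x)$$

for test functions, and by (3.13) for compactly supported $\varphi\in W^{2,2}$. This is a point relation for $V$, with $S=S_1\cup\{x_0\}$.

*Step 3.* The $(f,q)$-class of the sheet $t\mapsto x_0+t$ contains no other sheet of $\mathbb R_2$. Proposition 3.7, applied to this class, gives the stated formula. ∎

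*Proof of Theorem 3.2.* Let $M$ be a linear combination of products of the operators $\phi\in\mathcal B$ and $e^{-tH/2}$, $t\ge0$. Write $M_i$ for its action on $L^2(\mathbb R_i)$. By Lemma 2.3,

$$\langle h_1,M_1h_1\rangle=\langle h_2,M_2h_2\rangle .$$

These operators form an algebra closed under adjoints, so $\|M_1h_1\|=\|M_2h_2\|$. As in the uniqueness of the GNS representation, the map $M_1h_1\mapsto M_2h_2$ extends to an isometry $U$ on the closure of $\{M_1h_1\}$. That subspace and its orthogonal complement are invariant under every $M_1$. Set $U=0$ on the complement.

Then $U$ satisfies the hypotheses of Proposition 3.11, and $U\ne0$. So some $R$ satisfies (3.1). By (2.2), $h_2=h_1\circ R$, and the models are equivalent. ∎

*Proof of Corollary 3.3.* The "if" part is clear, as is the case of constant $f$. Let $p_t\in L^2(\pi)$ be the density of $X_t$. The moments (2.3) are real-analytic on $(0,\infty)^n$, because the semigroup is analytic on $L^2(\pi)$. So agreement on $(0,T]$ implies agreement on a grid.

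Theorem 3.2 now gives $g=f\circ R$, where $R$ preserves the dynamics. If $f\circ R=f$, then $g=f$ and we are done. Suppose that $f\circ R\ne f$. By (2.2), every rigid motion that preserves $q$ preserves $\pi$, so it cannot be a non-zero translation. Hence $R$ is the only such motion other than the identity, and the pair $(f,q)$ has no non-trivial symmetry.

Apply Proposition 3.11 to two copies of the same model, with $U$ the orthogonal projection onto the closure of $\{Mh\}$. It shows that $U$ is a scalar, so $\{Mh\}$ is dense in $L^2$.

The processes $f(X)$ and $f(R(X))$ have the same law on the grid. By the approximation in Lemma 2.3, $h\,(p_\Delta-p_\Delta\circ R)$ is orthogonal to every $Mh$, so it is zero. The semigroup is injective, which gives $p_t=p_t\circ R$ for all $t>0$. Letting $t\to0$ shows that $R$ preserves $\mu$. Hence $R(X)$ and $X$ have the same law. ∎

*Proof of Corollary 3.4.* Let $(\beta_j,f_j)\to(\beta,f)$ in $\Theta$. The invariant densities have uniform exponential tails, so they converge in $L^1$, and $\int|\beta_j-\beta|^2d\pi\to0$. By Girsanov's theorem and Pinsker's inequality, the stationary path laws converge in total variation on bounded time intervals. Also $f_j\to f$ in $L^1(\pi)$. Thus every $m_k$ is continuous on $\Theta$.

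By the ergodic theorem, $\mathcal E^N$ converges almost surely, uniformly on $\Theta$, to the continuous function $\sum_k2^{-k}|m_k(\theta)-m_k(\theta_*)|^2$. Every limit point of $\widehat\theta_N$ is a zero of this function. It therefore has the same stationary sampled law as $\theta_*$, and Theorem 3.2 applies. ∎

## 4 Examples and limitations

### 4.1 Examples

**Example 4.1 (Double-well potential).** The main test case of [1] has $\beta(x)=x-x^3$ and an asymmetric Gaussian mixture as initial distribution. Since $q(x)\sim x^6$, the semigroup is ultracontractive [6], so Corollary 3.3 applies. The only non-trivial symmetry of the dynamics is $x\mapsto-x$, and it does not preserve $\mu$. Hence every Borel $f$ is determined by the law of $Y$ on $(0,1]$. This includes the piecewise constant functions, which were difficult for the estimator of [1].

**Example 4.2 (Stationary Ornstein–Uhlenbeck process).** Let $\beta(x)=-x$ and $\mu=\pi$. If $f$ has coefficients $c_k$ in the orthonormal Hermite basis, then $\mathbb E[Y_0Y_t]=\sum_kc_k^2e^{-kt}$. First and second moments therefore miss the signs of all $c_k$ with $k\ge1$. In contrast, the full law determines $f$ up to $x\mapsto-x$. By Theorem 3.2, it also identifies the Ornstein–Uhlenbeck dynamics among all ergodic models. The failure reported in [1] for this example is thus due to the choice of moments.

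### 4.2 Limitations

**Example 4.3 (The Doob transform is needed).** Let $X_0=0$, $\beta_1=c\ne0$ and $\beta_2(x)=c\tanh(cx)$. Then $q_1=q_2=c^2$, $h_1=e^{cx}$ and $h_2=\cosh(cx)$. By (2.1) and the symmetry of Wiener measure, $|X^1|$ and $|X^2|$ have the same law, as is well known [18]. So every even $f$ gives two inequivalent models with the same observation law.

**Example 4.4 (Aliasing without ergodicity).** Let $f$ have period one. Brownian motions started at $0$ with drifts $c>0$ and $c+1/\Delta$ give the same observations at the times $k\Delta$, although their potentials $q$ differ. So the recurrence assumption in Theorem 3.2 cannot simply be dropped.

**Example 4.5 (Finite state spaces).** The following is an instance of the equivalences in [13]. Consider two birth–death chains on $\{1,2,3\}$, with jump rates $k_{ij}$:

- $(k_{12},k_{21},k_{23},k_{32})=(2,1,2,3)$, observed through $\mathbf 1_{\{3\}}$;
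- $(k_{12},k_{21},k_{23},k_{32})=(1,2,1,4)$, observed through $\mathbf 1_{\{2\}}$.

Both outputs are alternating renewal processes. In both, the sojourns at $1$ have law $\mathrm{Exp}(3)$, and the sojourns at $0$ have law $\frac23\mathrm{Exp}(1)+\frac13\mathrm{Exp}(4)$. The stationary laws agree, but the models are not isomorphic. Theorem 3.2 therefore relies on the continuity of the state space.

## 5 Discussions and conclusion

Any non-constant observation of an ergodic scalar diffusion, even a noisy binary one taken at a fixed rate, determines the whole state-space model up to a change of coordinate. For general diffusions with compactly supported initial distributions, a short time window does the same, apart from Doob transforms in the presence of symmetry.

Our results are qualitative, and they use moments of all orders at infinitely many times. We leave four questions open: (i) for which classes of $f$ a bounded number of observations per trajectory suffices; (ii) what convergence rates are attainable; (iii) whether compact support can be removed from Theorem 3.1; and (iv) which multivariate diffusions are identified by every non-constant observation. The last property fails for a product of independent diffusions, since $f$ may depend on one factor only.

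## Appendix A. A review of wave operators on the line

### A.1 The wave equation with a locally bounded potential

By d'Alembert's formula, $C(t)v$ is the unique solution of (3.3) with

$$r_v(t,x)=-\frac12\int_0^{|t|}\int_{|y-x|\le|t|-s}q(y)\,C(s)v(y)\,dy\,ds .$$

Picard iteration shows that $C(t)$ has reach at most $|t|$ and is bounded on $L^p_{\rm loc}$ for $1\le p\le\infty$, locally uniformly in $t$. It is strongly continuous on $L^2_{\rm loc}$. For bounded $q$, its norm on $L^p$ grows at most exponentially.

The formula gives (3.4) and the joint continuity of $r_v$. For $t>0$, the derivatives $\partial_tr_v$ and $\partial_xr_v$ are

$$-\frac12\int_0^t\big[(qC(s)v)(x+t-s)\pm(qC(s)v)(x-t+s)\big]\,ds .$$

Their local $L^2$ norms in $x$ are therefore bounded by local $L^2$ norms of $v$. By uniqueness, the operators $C(t)$ commute, and $C(t)=\cos(t\sqrt H)$ on $L^2$ for any semibounded self-adjoint realization of $H$.

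### A.2 Dirichlet conditions

Let $G$ be as in Step 3 of Proposition 3.7, and let $H_D$ be $H$ with Dirichlet conditions on the components of $G$. For bounded $q$, put $C^D_w=F_w(H_D)\mathbf 1_G$. By finite speed of propagation, this definition extends to locally bounded $q$ and to $L^2_{\rm loc}$.

**Lemma A.1.** For every $w\in\mathcal W$, $C^D_w\in\mathcal A$.

*Proof.* Let $C^\kappa(t)$ be the wave operator of $H+\kappa\mathbf 1_{A^c}$. It satisfies

$$C^\kappa(t)=C(t)-\kappa\int_0^t\Big(\int_0^{t-s}C(r)\,dr\Big)\mathbf 1_{A^c}\,C^\kappa(s)\,ds .$$

Iteration gives a convergent series whose terms lie in $\mathcal A$ and have reach at most $|t|$. So $C^\kappa_w\in\mathcal A$, with reach bounded independently of $\kappa$. It remains to show that $C^\kappa_wv\to C^D_wv$ locally as $\kappa\to\infty$. For this we may assume that $q$ is bounded and $v\in L^2$.

The quadratic forms of $H+\kappa\mathbf 1_{A^c}$ increase to the form of $H$ restricted to

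$$\{y\in W^{1,2}:y=0\text{ a.e. on }A^c\}=W^{1,2}_0(G).$$

For increasing closed semibounded forms, the resolvents converge strongly to the resolvent of the limit form, extended by zero on the orthogonal complement of its domain [19]. Since $F_w$ is continuous and vanishes at $+\infty$, the Stone–Weierstrass theorem gives $F_w(H+\kappa\mathbf 1_{A^c})v\to F_w(H_D)\mathbf 1_Gv$. ∎

### A.3 Local uniqueness of the potential

The following is a classical consequence of Gelfand–Levitan theory; see [16, 20]. We include the short proof in the form that we use.

**Lemma A.2.** Let $q,\tilde q\in L^\infty(0,\ell)$, and define $\varrho(w)$ and $\tilde\varrho(w)$ as in (3.8). If they agree for all $w\in\mathcal W$ supported in $(-\ell,\ell)$, then $q=\tilde q$ on $(0,\ell/2)$.

*Proof.* Let $s_\lambda$ solve $-s''+qs=\lambda s$ with $s(0)=0$ and $s'(0)=1$, and let $s^0_\lambda(x)=\sin(x\sqrt\lambda)/\sqrt\lambda$. There is a Volterra operator $K$ on $L^2(0,\ell/2)$, with bounded kernel independent of $\lambda$, such that $s_\lambda=(I+K)s^0_\lambda$ [16, Chapter 1]. Define $\tilde s_\lambda$ and $\tilde K$ in the same way.

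For $g\in C_c^\infty(0,\ell/2)$, the Paley–Wiener theorem gives $\langle g,s^0_\lambda\rangle^2=F_w(\lambda)$ for some $w\in\mathcal W$ supported in $(-\ell,\ell)$. Since $\psi_k=\psi_k'(0)s_{\lambda_k}$, Parseval's identity gives

$$\|(I+K^*)^{-1}g\|^2=\varrho(w)=\tilde\varrho(w)=\|(I+\tilde K^*)^{-1}g\|^2 .$$

So $(I+\tilde K^*)^{-1}(I+K^*)$ is unitary. It is also the identity plus a Volterra operator, so its spectrum is $\{1\}$, and it must be the identity. Hence $s_\lambda=\tilde s_\lambda$ on $(0,\ell/2)$, and $q=\tilde q$ there. ∎
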